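\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\tS}{\tilde{\mathbf{S}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}

\begin{document}

\title{Stability of Graph Signal Flows\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative flow driven by a graph neural network (GNN) should change
little when its graph is perturbed. Schmidt and Mateos proved such a
guarantee for individual samples and in Wasserstein distance. Their
proof divides an energy inequality by the norm of the error, sets aside
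the times at which that norm vanishes, and invokes Gr\"onwall's
inequality. We prove the same theorem, with the same constants, without
these three steps. If $\Delta$ is the largest amount by which the
weighted error exceeds the claimed bound, a single integration gives
$\Delta^2\le 0$. The argument uses only the Cauchy--Schwarz inequality,
the fundamental theorem of calculus, and the existence of a maximum on
$[0,1]$. For Lipschitz time conditioning, it also gives the bound when
the one-sided Lipschitz coefficient is known on the nominal graph alone.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{low} models produce a sample by solving an ordinary
differential equation (ODE) from a random initial state~\cite{lipman}.
When the sample is a signal on a graph, a graph neural network (GNN) is
a natural vector field. An error in the graph then acts on the state at
every instant, and one needs to know how much of it reaches the output.
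Schmidt and Mateos~\cite[Thm.~1 and Cor.~2]{sm1} bounded the output
error by a product of three factors: the static sensitivity of the GNN,
the size of the nominal trajectory, and a growth factor set by a
one-sided Lipschitz coefficient. This paper gives a simpler proof of
their theorem.\vspace{2pt}

\noindent\textbf{Energy inequalities and stability.}
The gap $\bz_t$ between the perturbed and nominal trajectories satisfies
$\bz_0=\mathbf{0}$ and
\begin{equation}\label{eq:energy}
  \langle \bz_t,\dot\bz_t\rangle-m_t\|\bz_t\|^2\le f_t\|\bz_t\|,
\end{equation}
where $m_t$ is the one-sided Lipschitz coefficient and $f_t\ge0$ bounds
the mismatch between the two vector fields. This follows quickly from
the hypotheses. The obstacle is that \eqref{eq:energy} controls the
derivative of $\|\bz_t\|^2$, whereas the desired bound solves a linear
equation for $\|\bz_t\|$. The usual passage from one to the other
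divides by $\|\bz_t\|$, which vanishes at $t=0$ and may vanish again
infinitely often.\vspace{2pt}

\noindent\textbf{Innovations in context.}
The proof in~\cite[App.~B]{sm1} separates the cases
$\bz_t=\mathbf{0}$ and $\bz_t\ne\mathbf{0}$, divides, and applies
Gr\"onwall's inequality. The result was later extended to stochastic
dynamics~\cite{sm2,sm3}, and the argument sketched in~\cite{sm2} also
divides and applies Gr\"onwall's inequality. The underlying ODE estimate
is classical and goes back to Dahlquist~\cite{dahlquist}. It is commonly
proved with Dini derivatives and a comparison
lemma~\cite[Sec.~I.10]{hnw},~\cite{davydov}, or by regularizing the
norm and passing to a limit, as in~\cite[Prop.~3.4]{gao}. With $m_t=0$,
its scalar core is the inequality of Ou-Iang~\cite{ouiang}; see
also~\cite[Lem.~A.5]{brezis}. None of these results is invoked here, and
we claim no novelty for the estimate itself.

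Our contribution is a direct passage from \eqref{eq:energy} to the sharp
bound. It adapts a folklore device for energy estimates, which evaluates
the integrated inequality at the time of the largest error. That device
loses a factor of two, so it does not prove the theorem. We instead take
the time of the largest \emph{excess of the error over the claimed
bound}. All terms then cancel except the square of the excess. We do not
know an earlier source for this variant, although so elementary an
argument may have been noticed before. The derivation of
\eqref{eq:energy} and the coupling behind the Wasserstein bound are the
standard ones, also used in~\cite{sm1}.\vspace{2pt}

\noindent\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes the model and the hypotheses, and
Section~\ref{sec:flow} states the bounds. Section~\ref{sec:discussion}
compares the proof with earlier ones and examines a one-node example.
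Section~\ref{sec:conclusion} concludes. The proofs are in the
appendices, and Appendix~\ref{app:main} contains the entire proof of the
main theorem.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{sm1}. The Euclidean norm is written
$\|\cdot\|$, the spectral norm $\|\cdot\|_2$, and the set of $N\times N$
permutation matrices $\mathcal{P}$.

\subsection{Graph Signal Processing}

An undirected graph on $N$ nodes is represented by a symmetric graph
shift operator (GSO) $\bS\in\R^{N\times N}$, and a graph signal by a
vector $\bx\in\R^N$. A graph filter is a matrix $h(\bS)$, where the
polynomial $h$ is its frequency response. A GNN
$u_{\boldsymbol\theta}(\cdot\,;\bS):\R^N\to\R^N$ has $L$ layers and $F$
features per hidden layer. Each layer applies a bank of filters and then
an entrywise $1$-Lipschitz activation $\sigma$.

\subsection{Stability of Graph Neural Networks}

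A GSO $\tS$ is a relative perturbation of $\bS$ of size $\varepsilon$ if
\[
  \bP_0^\top\tS\bP_0=\bS+\tfrac12(\bE\bS+\bS\bE),
  \qquad \|\bE\|_2\le\varepsilon,
\]
where the symmetric matrix $\bE$ and $\bP_0\in\mathcal{P}$ are chosen to
minimize $\|\bE\|_2$. The first hypothesis of the theorem is that the
GNN is stable as a static map:
\begin{equation}\label{eq:gnn}
  \|\bP_0^\top u_{\boldsymbol\theta}(\bx;\tS)
   -u_{\boldsymbol\theta}(\bP_0^\top\bx;\bS)\|\le\eta\|\bx\|
\end{equation}
for all $\bx\in\R^N$, with
\begin{equation}\label{eq:eta}
  \eta=\Gamma\varepsilon+\mathcal{O}(\varepsilon^2).
\end{equation}
Sufficient conditions are due to Gama, Bruna, and
Ribeiro~\cite[Thm.~4]{gama}. Suppose $\sigma(0)=0$, and every frequency
response is bounded by $B$ and satisfies
$\frac12|\lambda+\lambda'|\,|h(\lambda)-h(\lambda')|
\le C|\lambda-\lambda'|$. In the normalization of~\cite{sm1}, one can
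then take $\Gamma=C(1+\delta\sqrt N)L(BF)^{L-1}$, where $\delta\le8$
measures the misalignment of the eigenbases of $\bE$ and $\bS$. Our
proof uses only \eqref{eq:gnn}, and works for any $\eta\ge0$.

\subsection{Continuous Flows on Graphs}

Time enters through a continuous map $g:\R^N\times[0,1]\to\R^N$ with
$g(\bP\bx,t)=\bP g(\bx,t)$ for all $\bP\in\mathcal{P}$. The vector field
is
\[
  u_t(\bx;\bS):=u_{\boldsymbol\theta}\big(g(\bx,t);\bS\big),
\]
and $\Phi_t(\bx_0;\bS)$ denotes the solution of
$\dot\bx_t=u_t(\bx_t;\bS)$ started at $\bx_0$. As in~\cite{sm1}, the
fields are taken to be Lipschitz in the state. This serves only to make
the flows well defined, continuous in $\bx_0$, and $C^1$ in $t$.

The second hypothesis involves a coefficient $m\in L^1([0,1])$ of
arbitrary sign. The field is \emph{one-sided Lipschitz on a GSO} $\bS'$
with coefficient $m_t$ if
\begin{equation}\label{eq:osl}
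  \langle u_t(\bx;\bS')-u_t(\by;\bS'),\,\bx-\by\rangle
  \le m_t\|\bx-\by\|^2
\end{equation}
for almost every $t$ and all $\bx,\by\in\R^N$.

\subsection{Objective and Scope}

We prove~\cite[Thm.~1]{sm1} and its Wasserstein form from
\eqref{eq:gnn} and \eqref{eq:osl}. In~\cite{sm1}, condition
\eqref{eq:osl} is displayed with the symbol $\bS$ and is applied in the
proof to $\tS$. The coefficient is thus understood to be valid for both
graphs, a convention made explicit in~\cite{sm3}.
Theorem~\ref{thm:main} below needs it only for $\tS$, and
Proposition~\ref{prop:nominal} treats a coefficient known only for
$\bS$. We do not revisit the separate bounds of~\cite{sm1} for discrete
samplers.

\section{Graph Flow Models}\label{sec:flow}

\subsection{Stability of the Continuous Flow}

The bound involves two constants from~\cite{sm1}, namely
\begin{align*}
  \Omega_t&:=\int_0^t e^{\int_\tau^t m_s\,ds}\,d\tau,\\
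  C_g(\bx_0)&:=\max_{\bP\in\mathcal{P}}\sup_{\tau\in[0,1]}
     \big\|g\big(\Phi_\tau(\bP^\top\bx_0;\bS),\tau\big)\big\|.
\end{align*}

\begin{theorem}[Stability of the flow]\label{thm:main}
Suppose the GNN satisfies \eqref{eq:gnn} and the field satisfies
\eqref{eq:osl} on $\tS$. Let $\bx_0\in\R^N$ and
$\by_t:=\Phi_t(\bP_0^\top\bx_0;\bS)$. Then, for every $t\in[0,1]$,
\begin{equation}\label{eq:main}
\begin{aligned}
  &\|\bP_0^\top\Phi_t(\bx_0;\tS)-\by_t\|\\
  &\quad\le\eta\int_0^t e^{\int_\tau^t m_s\,ds}\,
      \|g(\by_\tau,\tau)\|\,d\tau
   \le\eta\,\Omega_t\,C_g(\bx_0).
\end{aligned}
\end{equation}
In particular, with $\eta$ as in \eqref{eq:eta},
\begin{equation}\label{eq:sm}
\begin{aligned}
  \min_{\bP\in\mathcal{P}}\|\bP^\top\Phi_t(\bx_0;\tS)
   &-\Phi_t(\bP^\top\bx_0;\bS)\|\\
   &\le\Omega_tC_g(\bx_0)
     \big(\Gamma\varepsilon+\mathcal{O}(\varepsilon^2)\big).
\end{aligned}
\end{equation}
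\end{theorem}

\noindent\textit{Proof.} Given in Appendix~\ref{app:main}.

Inequality \eqref{eq:sm} is the theorem of Schmidt and Mateos, and its
remainder is exactly the one in \eqref{eq:eta}. For constant $m$, a
bound like the middle term of \eqref{eq:main} appears in~\cite{sm2}. In
that case $\Omega_t=(e^{mt}-1)/m$, read as $t$ when $m=0$. A Lipschitz
constant of the field is one admissible $m$, so both closed forms
of~\cite[Cor.~1]{sm1} follow.

Since $\bP_0$ does not depend on the initial state, \eqref{eq:main} can
be averaged over it.

\begin{corollary}[Wasserstein stability]\label{cor:w2}
In the setting of Theorem~\ref{thm:main}, let $\bx_0$ be random. Write
$\tilde\pi_t^{\bP}$ and $\pi_t^{\bP}$ for the laws of
$\bP^\top\Phi_t(\bx_0;\tS)$ and $\Phi_t(\bP^\top\bx_0;\bS)$, and set
$C_g':=(\mathbb{E}[C_g(\bx_0)^2])^{1/2}$. Then, for every $t\in[0,1]$,
\begin{equation}\label{eq:w2}
  \min_{\bP\in\mathcal{P}}W_2(\tilde\pi_t^{\bP},\pi_t^{\bP})
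  \le\Omega_tC_g'\big(\Gamma\varepsilon+\mathcal{O}(\varepsilon^2)\big).
\end{equation}
\end{corollary}

\noindent\textit{Proof.} Given in Appendix~\ref{app:w2}.

\subsection{Stability From the Nominal Graph}

A model is trained on $\bS$, so a coefficient $m_t$ may be available for
that graph only. This affects just the second-order term.

\begin{proposition}[Nominal coefficient]\label{prop:nominal}
Suppose the GNN satisfies \eqref{eq:gnn}, the field satisfies
\eqref{eq:osl} on $\bS$, and $g(\cdot,t)$ is $K$-Lipschitz for every
$t$. Then \eqref{eq:main} holds with $\eta e^{K\eta}$ in place of
$\eta$. Consequently, \eqref{eq:sm} and \eqref{eq:w2} hold with the same
$\Gamma$, $\Omega_t$, $C_g$, and $C_g'$.
\end{proposition}

\noindent\textit{Proof.} Given in Appendix~\ref{app:nominal}.

The time embeddings proposed in~\cite{sm1} have $K=1$. The example in
Section~\ref{sec:example} shows that continuity of $g$ is not enough
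when all Lipschitz hypotheses are placed on $\bS$ alone.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison With Earlier Proofs}

Table~\ref{tab:compare} lists what each argument needs after
\eqref{eq:energy}. The division argument obtains a differential
inequality for $\|\bz_t\|$ only where $\bz_t\ne\mathbf{0}$, so it cannot
be integrated from $t=0$ without further justification. A short way to
complete it is to locate the last zero before $t$, differentiate the
norm on the remaining interval, integrate from that zero, and enlarge
the range of integration. Regularization replaces these steps with an
auxiliary parameter and a limit. The Dini approach replaces them with a
comparison lemma for one-sided derivatives. Appendix~\ref{app:main}
never differentiates a square root and never divides by the error, so
its zeros need no attention.

\begin{table}[t]
\caption{Steps from the energy inequality to the sharp bound}
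\label{tab:compare}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llll}
\hline
Argument & Also differentiates & Zeros of $\bz_t$ & Closes with\\
\hline
Division~\cite{sm1} & the norm & case split & Gr\"onwall\\
Regularization~\cite{gao} & a smoothed norm & limit & Gr\"onwall\\
Dini~\cite{hnw,davydov} & the norm & Dini derivative & comparison\\
This paper & no norm & no step & $\Delta^2\le0$\\
\hline
\end{tabular}
\end{table}

The choice of the quantity to maximize is what preserves the constant.
Let $a_t=e^{-\int_0^tm_s\,ds}$ be the usual integrating factor, and put
$w_t=a_t\|\bz_t\|$ and $G_t=\int_0^ta_\tau f_\tau\,d\tau$. The goal is
$w_t\le G_t$, and \eqref{eq:energy} integrates to
$w_t^2\le2\int_0^tw_\tau\dot G_\tau\,d\tau$. Bounding $w_\tau$ by its
maximum on $[0,t]$ yields only $w_t\le2G_t$. Bounding it by
$G_\tau+\Delta$, where $\Delta=\max(w-G)$, makes the integrand the exact
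derivative of $(G_\tau+\Delta)^2$, and nothing is lost.

\subsection{A One-Node Example}\label{sec:example}

Take $N=L=1$, $\bS=1$, and $\tS=1-\varepsilon$ with $0<\varepsilon<1$.
Let $\sigma$ be the identity and $h(\lambda)=1-\lambda$ on $[0,1]$. Then
$u_{\boldsymbol\theta}(x;\bS)=0$ and
$u_{\boldsymbol\theta}(x;\tS)=\varepsilon x$, so \eqref{eq:gnn} holds
with $\eta=\varepsilon$ and $\Gamma=1$. Start at $x_0=0$. The nominal
trajectory stays at $0$, and both choices of $g$ below have $C_g(0)=1$.
\vspace{2pt}

\noindent\textbf{The bound is attained.}
Let $g(x,t)=1+x$. The perturbed field has coefficient
$m_t=\varepsilon$, and its trajectory is
$\tilde x_t=e^{\varepsilon t}-1=\eta\,\Omega_t$. Thus \eqref{eq:main}
holds with equality.\vspace{2pt}

\noindent\textbf{Nominal hypotheses need regularity of $g$.}
Let $g(x,t)=1+\sqrt{|x|}$. The nominal field is zero, so it is Lipschitz
and admits $m_t=0$, which gives $\Omega_1=1$. The perturbed field
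$\varepsilon(1+\sqrt{|x|})$ is not Lipschitz, but separation of
variables gives a unique trajectory. It satisfies
$\tilde x_t\ge\varepsilon t$, and therefore
\[
  \tilde x_1\ge\varepsilon\int_0^1\big(1+\sqrt{\varepsilon t}\,\big)\,dt
  =\varepsilon+\tfrac23\varepsilon^{3/2}.
\]
For small $\varepsilon$ this exceeds any bound
$\varepsilon+\mathcal{O}(\varepsilon^2)$. Hence \eqref{eq:sm} requires
some condition on the perturbed field, as in Theorem~\ref{thm:main}, or
on $g$, as in Proposition~\ref{prop:nominal}.

\section{Conclusion}\label{sec:conclusion}

The stability theorem of Schmidt and Mateos follows from one energy
inequality and one completed square. The proof keeps their constants,
allows any integrable one-sided Lipschitz coefficient, and has no case
distinction, limiting argument, or comparison lemma. Shifting the
coefficient by $K\eta$ also covers a coefficient certified only on the
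training graph. Since the bound can be attained, tighter guarantees must
use more about the network than \eqref{eq:gnn} and \eqref{eq:osl}.

\appendices

\section{Stability of the Flow}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tx_t:=\Phi_t(\bx_0;\tS)$, $\bz_t:=\tx_t-\bP_0\by_t$, and
$f_t:=\eta\|g(\by_t,t)\|$. Then $\bz_0=\mathbf{0}$, and $\|\bz_t\|$ is
the left side of \eqref{eq:main} because $\bP_0$ is orthogonal. Write
\begin{align*}
  \dot\bz_t={}&\big[u_t(\tx_t;\tS)-u_t(\bP_0\by_t;\tS)\big]\\
   &+\big[u_t(\bP_0\by_t;\tS)-\bP_0u_t(\by_t;\bS)\big].
\end{align*}
The second bracket has norm at most $f_t$, by \eqref{eq:gnn} at the
signal $g(\bP_0\by_t,t)=\bP_0g(\by_t,t)$. Take the inner product with
$\bz_t$. Using \eqref{eq:osl} on the first bracket and Cauchy--Schwarz
on the second gives \eqref{eq:energy} for almost every $t$.

Let $a_t:=e^{-\int_0^tm_s\,ds}$ and $G_t:=\int_0^ta_\tau f_\tau\,d\tau$.
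The continuous function $a_t\|\bz_t\|-G_t$ attains its maximum $\Delta$
over $[0,1]$ at some time $T$. Since $a_t^2\|\bz_t\|^2$ is absolutely
continuous and vanishes at $t=0$,
\begin{align*}
  (G_T+\Delta)^2&=a_T^2\|\bz_T\|^2\\
  &=2\int_0^Ta_t^2\big(\langle\bz_t,\dot\bz_t\rangle
       -m_t\|\bz_t\|^2\big)\,dt\\
  &\le2\int_0^T(G_t+\Delta)\,\dot G_t\,dt
   =(G_T+\Delta)^2-\Delta^2.
\end{align*}
The inequality uses \eqref{eq:energy}, then
$a_t\|\bz_t\|\le G_t+\Delta$ and $a_tf_t=\dot G_t\ge0$. Hence
$\Delta=0$, and so $\|\bz_t\|\le G_t/a_t$ for every $t$. This is the
first inequality in \eqref{eq:main}. The second follows from
$\|g(\by_\tau,\tau)\|\le C_g(\bx_0)$, and choosing $\bP=\bP_0$ gives
\eqref{eq:sm}.
\end{proof}

\section{Wasserstein Stability}\label{app:w2}

\begin{proof}[Proof of Corollary~\ref{cor:w2}]
In the notation of Appendix~\ref{app:main}, the pair
$(\bP_0^\top\tx_t,\by_t)$ is a coupling of $\tilde\pi_t^{\bP_0}$ and
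$\pi_t^{\bP_0}$. By \eqref{eq:main},
\[
  W_2(\tilde\pi_t^{\bP_0},\pi_t^{\bP_0})
  \le\big(\mathbb{E}\|\bz_t\|^2\big)^{1/2}\le\eta\,\Omega_tC_g'.
  \qedhere
\]
\end{proof}

\section{Stability From the Nominal Graph}\label{app:nominal}

\begin{proof}[Proof of Proposition~\ref{prop:nominal}]
Keep the notation of Appendix~\ref{app:main} and set
$\bv_t:=\bP_0^\top\tx_t$, so that $\bz_t=\bP_0(\bv_t-\by_t)$. This time
write
\begin{align*}
  \dot\bz_t={}&\bP_0\big[u_t(\bv_t;\bS)-u_t(\by_t;\bS)\big]\\
   &+\big[u_t(\bP_0\bv_t;\tS)-\bP_0u_t(\bv_t;\bS)\big].
\end{align*}
By \eqref{eq:osl} on $\bS$, the inner product of the first term with
$\bz_t$ is at most $m_t\|\bz_t\|^2$. By \eqref{eq:gnn} at the signal
$\bP_0g(\bv_t,t)$, the second term has norm at most
$\eta\|g(\bv_t,t)\|\le f_t+K\eta\|\bz_t\|$. Thus \eqref{eq:energy} holds
with $m_t+K\eta$ in place of $m_t$, and the second paragraph of
Appendix~\ref{app:main} applies with this coefficient. The kernel in
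\eqref{eq:main} is multiplied by $e^{K\eta(t-\tau)}\le e^{K\eta}$.
Finally, \eqref{eq:eta} gives
$\eta e^{K\eta}=\Gamma\varepsilon+\mathcal{O}(\varepsilon^2)$, with a
remainder independent of $t$ and $\bx_0$. This proves \eqref{eq:sm}, and
the coupling of Appendix~\ref{app:w2} gives \eqref{eq:w2}.
\end{proof}

\end{document}
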